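\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\ELR}{\mathrm{ELR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Efficiency Loss in Revenue Optimal Auctions\\ without Downward Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek and Hajek showed that a revenue optimal auction for independent, binary valued, single-parameter buyers realizes at least half of the maximum social welfare, provided that the feasible sets of winners are downward closed. We determine what remains of this guarantee for arbitrary feasible sets, assuming that the seller may still serve nobody. If the buyers have independent nonnegative valuations with at most $K\ge2$ values each, and at most $S$ buyers can win together, then the worst case ratio of maximum to realized welfare is $(1+o(1))\big(K+\kappa_K\sqrt{S/\ln S}\big)$ as $S\to\infty$, uniformly in $K$. Here $\kappa_2=1/2$ and $\kappa_{K+1}=(1+\kappa_K^2)/2$. For binary valuations, the guaranteed fraction therefore falls from $1/2$ to $(2+o(1))\sqrt{(\ln S)/S}$. The worst case is attained asymptotically by a public project. For fixed $K$, it is also attained by identically distributed buyers in an auction of identical items to which one feasible set has been added.
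\end{abstract}

\section{Introduction}
A seller who maximizes expected revenue runs an \emph{optimal} auction \cite{Myerson81}, while a seller who maximizes social welfare runs an \emph{efficient} one. Abhishek and Hajek \cite{AH10} measure the conflict between the two by the efficiency loss ratio (ELR), the fraction of the maximum expected welfare that an optimal auction gives up. For one buyer with $K$ possible values, they find that the worst case ELR is $1-1/K$. For binary valuations, they prove that the one buyer bound of $1/2$ holds for any number of independent buyers and any downward closed collection of feasible sets of winners.

Downward closure lets the seller turn away one buyer without affecting the others. It fails when a service is shared, as with a flood barrier that protects a whole district or none of it. We ask how far the bounds of \cite{AH10} extend to such settings.

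The closest previous work is by Kleinberg and Yuan \cite{KY13}, who compare the optimal \emph{revenue} with the maximum welfare. For $N$ buyers and arbitrary feasible sets, they show that the ratio is at least $1/(96c\sqrt N)$ if no buyer's value ever exceeds $c$ times his monopoly revenue. For a public project, where everyone or no one is served, they need this condition only for expected values. They also show that the order $1/\sqrt N$ is tight for revenue. An optimal auction realizes at least as much welfare as revenue, so their result bounds the ELR. It does not determine it. Their condition for arbitrary feasible sets does not hold with a uniform $c$ even for binary valuations, and in their tight example the optimal auction still serves everyone half of the time. The difficulty of raising money for a public good is a classical subject \cite{GH86,MP90,Hellwig03}, and Xi and Xie \cite{XX21} meet the scale $\sqrt{N\ln N}$ when designing nearly efficient mechanisms that balance a budget. Aggarwal, Goel, and Mehta \cite{AGM09} study the welfare of optimal auctions for identical items under a monotone hazard rate assumption.

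Our contributions are as follows. Suppose that valuations are independent and take at most $K$ values each, that at most $S$ buyers can win together, and that serving nobody is feasible. We construct public projects in which the maximum welfare exceeds the welfare of every optimal auction by a factor of $(1-o(1))(K+\kappa_K\sqrt{S/\ln S})$ as $S\to\infty$, where $\kappa_2,\kappa_3,\kappa_4,\ldots=\frac12,\frac58,\frac{89}{128},\ldots$. We then prove a matching upper bound for all feasible sets and any number of buyers. For fixed $K$, this bound is stronger by a factor of order $\sqrt{\ln S}$ than any bound obtained by replacing the realized welfare with the revenue. We also show that identical priors do not help when $K$ is fixed, and that when values lie within a factor $r$ of each other, the worst case ELR tends to the trivial bound $1-1/r$. Finally, we give binary valued instances in which no auction trades revenue for welfare asymptotically better than a lottery between an optimal auction and an efficient one.

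Section \ref{sec:model} sets up the model, and Section \ref{sec:prelim} collects the facts about optimal auctions that we use. Section \ref{sec:elr} states the results. Sections \ref{sec:discussion} and \ref{sec:conclusion} contain remarks and a summary. The main proofs are in the appendices.

\section{Model, Definitions, and Notation}\label{sec:model}
The buyers form the set $\setN=\{1,\ldots,N\}$. Buyer $n$ has private value $X_n$ for being a winner, and the $X_n$'s are independent with known distributions. The variable $X_n$ takes the values $0\le x_n^1<\cdots<x_n^{K_n}$ with positive probabilities $p_n^1,\ldots,p_n^{K_n}$, where $K_n\le K$. Its tail probabilities are $s_n^i\triangleq\Prob[X_n\ge x_n^i]$, with $s_n^{K_n+1}\triangleq0$. We drop the subscript when only one buyer is under discussion, and write $\mathbf X_{-n}$ for the values of the buyers other than $n$.

The feasible sets of winners form a collection $\setA$ of subsets of $\setN$. We assume that $\emptyset\in\setA$, that every buyer belongs to some feasible set, and that $|A|\le S$ for all $A\in\setA$. Unlike \cite{AH10}, we do \emph{not} assume that subsets of feasible sets are feasible. A \emph{public project} is the case $\setA=\{\emptyset,\setN\}$. For any quantities $z_n$ indexed by the buyers, let $z(A)\triangleq\sum_{n\in A}z_n$. The maximum social welfare is
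\[
\MSW\triangleq\E\Big[\max_{A\in\setA}X(A)\Big],
\]
and we assume that it is positive.

Buyers are risk neutral with quasilinear payoffs. An \emph{auction} is a direct mechanism, possibly randomized, that is Bayesian incentive compatible and interim individually rational. Its realized welfare is the expected total value of its winners. It is \emph{optimal} if it maximizes expected revenue. We write $R$ for the optimal revenue and $W$ for the realized welfare of the optimal auction under consideration. Individual rationality gives $W\ge R$.

\section{Preliminaries on Optimal Auctions}\label{sec:prelim}
A buyer's virtual valuation is $w(x^i)\triangleq(x^is^i-x^{i+1}s^{i+1})/p^i$, where the second product is zero for the top value. Let $\Phi$ be the least concave majorant of the origin and the points $(s^i,x^is^i)$. The \emph{monotone virtual valuation} (MVV) $\overline w(x^i)$ is the slope of $\Phi$ on $[s^{i+1},s^i]$. If $w$ is nondecreasing, then $\overline w=w$. Put $V_n\triangleq\overline w_n(X_n)$, a nondecreasing function of $X_n$.

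We have $\E[V\ind{X\ge x^i}]=\Phi(s^i)\ge x^is^i$, with equality if $i=1$ or if $\Phi$ has a corner at $s^i$. Hence
\begin{equation}\label{eq:tail}
\E[V_n]=x_n^1\ge0,\qquad \E[V_n\mid X_n\ge x_n^i]\ge x_n^i .
\end{equation}
Moreover, a nonempty event of the form $\{V_n>t\}$ equals $\{X_n\ge x_n^i\}$ for an index $i$ at which equality holds. For that index,
\begin{equation}\label{eq:corner}
\E\big[V_n\ind{V_n>t}\big]=x_n^is_n^i\le\E\big[X_n\ind{V_n>t}\big].
\end{equation}

The next proposition is Myerson's characterization for finite valuation sets. We recall the argument to make clear that it does not need downward closure.

\begin{proposition}[see \cite{Myerson81,Elkind07,AH10}]\label{prop:myerson}
The expected revenue of an auction is at most the expected total MVV of its winners, and $R=\E[\max_{A\in\setA}V(A)]$. Thus every optimal auction selects a maximizer of $V(A)$ with probability one.
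\end{proposition}
\begin{proof}
Let $q(x^i)$ be a buyer's interim probability of winning, with $q(x^0)\triangleq0$. By \cite[Proposition 1]{AH10}, whose constraints involve one buyer at a time, $q$ can be implemented if and only if it is nondecreasing. The largest expected payment is then
\[
\sum_i\big(q(x^i)-q(x^{i-1})\big)x^is^i\le\sum_i\big(q(x^i)-q(x^{i-1})\big)\Phi(s^i)=\E[q(X)V].
\]
Equality holds if $q$ depends on $X$ only through $V$. Maximizing $V(A)$, with ties broken by a fixed order on $\setA$, gives every buyer a nondecreasing $q$ of this kind.
\end{proof}

\section{Efficiency Loss without Downward Closure}\label{sec:elr}
Following \cite{AH10}, define $\ELR\triangleq1-W/\MSW$. Let $\eta(K,S)$ be its supremum over all $N$, all instances of the model of Section \ref{sec:model}, and all optimal auctions. Three buyers suffice to exceed the bound of $1/2$.

\begin{example}
Consider a public project with three buyers, each having value $1$ with probability $p>2/3$ and value $0$ otherwise. Then $w(1)=1$ and $w(0)=-p/(1-p)<-2$. The project is built only when all three values are $1$, so $W=3p^3$ and $\MSW=3p$. The ELR is $1-p^2$, which tends to $5/9$ as $p\downarrow2/3$.
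\end{example}

To describe the worst case, define
\[
\kappa_1\triangleq0,\qquad\kappa_{k+1}\triangleq\frac{1+\kappa_k^2}{2},\qquad
\Gamma(K,S)\triangleq K+\kappa_K\sqrt{\frac{S}{\ln S}} .
\]
The sequence $\kappa_k$ increases to $1$. It is known from Moser's optimal stopping problem \cite{Moser56}. Here it arises as the largest standard deviation of the cumulative hazard of a $k$-valued random variable (Lemma \ref{lem:hazard}).

\subsection{Buyers with different priors}
We begin with the construction. It has a crowd of $S-1$ similar buyers, whose total value is of order $S$ but whose total MVV has mean zero and fluctuations of order $\sqrt S$. It also has one special buyer who is very rarely willing to pay a great deal. To keep this buyer from understating his value, the seller almost never builds the project unless he reports his top value. A special buyer who brings in revenue of order $\sqrt{S\ln S}$ is enough to make this policy optimal.

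\begin{proposition}\label{prop:lower}
For every $\epsilon>0$ there is an $S_0$ with the following property. For all $S\ge S_0$ and $K\ge2$, there is a public project with at most $S$ buyers, each with at most $K$ values, in which every optimal auction satisfies $\MSW/W\ge(1-\epsilon)\Gamma(K,S)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

No choice of feasible sets, priors, or number of buyers is asymptotically worse.

\begin{proposition}\label{prop:upper}
For every $\epsilon>0$ there is an $S_0$ such that, for all $S\ge S_0$ and $K\ge2$, every optimal auction in every instance of the model satisfies
\[
\frac{\MSW}{W}\le K+(1+\epsilon)\,\kappa_K\sqrt{\frac{S}{\ln S}} .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The proof first shows that one fixed feasible set accounts for the MSW, up to $(K+O(\ln S))R$. It then tilts the priors of the members of this set upward by an amount of order $\sqrt{(\ln S)/S}$, leaving their MVV functions unchanged. The tilt raises the expected total MVV of the set. But if $W$ is small, these buyers seldom win, and the tilt hardly changes $\E[\max_AV(A)]$. This expectation, which is $R\le W$, must therefore have been large before the tilt.

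\begin{corollary}\label{cor:main}
As $S\to\infty$, uniformly in $K\ge2$,
\[
\eta(K,S)=1-\frac{1+o(1)}{K+\kappa_K\sqrt{S/\ln S}} .
\]
In particular, $\eta(2,S)=1-(2+o(1))\sqrt{(\ln S)/S}$.
\end{corollary}
\begin{proof}
For $S\ge S_0(\epsilon)$, the two propositions place the supremum of $\MSW/W$ between $(1-\epsilon)\Gamma(K,S)$ and $(1+\epsilon)\Gamma(K,S)$.
\end{proof}

\subsection{Buyers with the same prior}
The special buyer can be replaced by a small private sale. Take $N=S$ and
\[
\setA_m\triangleq\{A\subseteq\setN:|A|\le m\}\cup\{\setN\}.
\]
The seller may either sell up to $m$ identical items or release the good to everyone. Without the second option, the ELR for binary valued i.i.d.\ buyers is at most $m/(m+N)$ \cite[Proposition 4]{AH10}, which vanishes when $m=o(N)$. With it, the ELR can tend to $1$ at the worst possible rate.

\begin{proposition}\label{prop:iid}
\begin{enumerate}[(i)]
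\item Fix $K\ge2$. There are a prior with $K$ values and a sequence $m=o(S)$ such that, for $S$ i.i.d.\ buyers and feasible sets $\setA_m$, every optimal auction has $\MSW/W=(1+o(1))\kappa_K\sqrt{S/\ln S}$.
\item Fix $r>1$. Every instance with $x_n^{K_n}\le rx_n^1$ for all $n$ has $\ELR\le1-1/r$. This bound is approached as $S\to\infty$ by i.i.d.\ buyers with values in $\{1,r\}$ and feasible sets of the form $\setA_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:iid}.
\end{proof}

\subsection{Auctions that are not optimal}
In the worst one buyer example of \cite{AH10}, the seller is indifferent between an efficient price and an inefficient one. In our construction, welfare can be recovered only at a proportional cost in revenue.

\begin{proposition}\label{prop:tradeoff}
There are public projects with $S$ binary valued buyers in which the expected revenue $R'$ and the realized welfare $W'$ of every auction satisfy
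\[
\frac{R'}{R}+\frac{W'}{\MSW}\le1+O\Big(\frac1{\sqrt{\ln S}}\Big).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:tradeoff}.
\end{proof}

Any lottery between running an optimal auction and building the project for free makes the left side at least $1$. For binary valuations with downward closure, an optimal auction makes it at least $3/2$ \cite[Proposition 3]{AH10}.

\section{Discussion}\label{sec:discussion}
\begin{enumerate}[(a)]
\item \textit{On ties and zero values}: All our bounds on $W$ hold for every optimal auction, so the tie-breaking rule is immaterial. The constructions use the value $0$ only for convenience. Adding a constant to all values adds the same constant to all MVVs, and a small constant preserves the finitely many strict comparisons on which the constructions rest. Corollary \ref{cor:main} thus also holds for strictly positive values.

\item \textit{On information rent}: The bound of $1/2$ in \cite{AH10} is proved by bounding $\MSW/R$. That route cannot give Proposition \ref{prop:upper}. In a public project with $S$ buyers drawn from the $K$-valued crowd prior of Appendix \ref{app:lower}, we have $\MSW=\kappa_K^2S$. For fixed $K$, the central limit theorem gives $R=\E[V(\setN)^+]\sim\kappa_K\sqrt{S/(2\pi)}$. So $\MSW/R\sim\kappa_K\sqrt{2\pi S}$, which exceeds the worst case of $\MSW/W$ by a factor asymptotic to $\sqrt{2\pi\ln S}$.

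\item \textit{On the two terms of $\Gamma$}: The first term is the worst case under downward closure, by a standard argument. For a fixed index $i$, such a seller can observe which buyers have $X_n\ge x_n^i$ and choose winners only among them. By \eqref{eq:tail}, $R\ge\E[\max_A\sum_{n\in A}x_n^i\ind{X_n\ge x_n^i}]$, where buyers with $K_n<i$ are left out. Summing over $i$ gives $\MSW\le KR$, and one buyer approaches $\MSW/W=K$ \cite[Corollary 2]{AH10}. Dropping downward closure therefore adds a term to the worst case and does not multiply it.
\end{enumerate}

\section{Conclusions}\label{sec:conclusion}
Without downward closure, an optimal auction can lose almost all of the social welfare even for binary valued i.i.d.\ buyers. We found the leading order of the fraction that it must keep. Table~\ref{tab} compares the two settings.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
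\begin{tabular}{|c|c|c|}
\hline
\textbf{Valuations} & \textbf{Downward closed} & \textbf{Arbitrary $\setA\ni\emptyset$, $S\to\infty$}\\\hline
Binary, ratio at most $r$ & $(r-1)/(2r-1)$ \cite{AH10} & $1-1/r-o(1)$\\\hline
Binary & $1/2$ \cite{AH10} & $1-(2+o(1))\sqrt{(\ln S)/S}$\\\hline
At most $K$ values & $1-1/K$ & $1-(1+o(1))/\Gamma(K,S)$\\\hline
\end{tabular}
\caption{Worst case ELR for independent buyers and at most $S$ winners.}\label{tab}
\end{table}

We have not determined $\eta(K,S)$ for small $S$. Another open question is the sharp constant when the ratio $r$ grows like $\sqrt{S/\ln S}$, where the first two rows of the table meet.

\appendix
\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
The following lemma produces the constants $\kappa_k$ in both the lower and the upper bound.

\begin{lemma}\label{lem:hazard}
Let $X$ take $k$ values, let $h^i\triangleq p^i/s^i$ be its hazard rates, and let $G\triangleq\sum_{i=1}^kh^i\ind{X\ge x^i}$. Then $\E[G]=1$, $0\le G\le1+\ln(1/s^k)$, and $\Var(G)\le\kappa_k^2$. The variance equals $\kappa_k^2$ if $h^i=1-\kappa_{k-i+1}$ for all $i$.
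\end{lemma}
\begin{proof}
We have $h^k=1$, and $h^i\le-\ln(1-h^i)=\ln(s^i/s^{i+1})$ for $i<k$. This gives the range of $G$.

Let $G^i$ have the law of $\sum_{j\ge i}h^j\ind{X\ge x^j}$ given $X\ge x^i$, so that $G^1$ has the law of $G$. Its mean is $\sum_{j\ge i}p^j/s^i=1$. Call its variance $\sigma_i^2$. For $i<k$, the variable $G^i$ is distributed as $h^i+\xi G^{i+1}$, where $\xi$ is an independent Bernoulli$(1-h^i)$ variable. Therefore
\[
\sigma_i^2=(1-h^i)(h^i+\sigma_{i+1}^2)\le\Big(\frac{1+\sigma_{i+1}^2}{2}\Big)^2,
\]
with equality when $1-h^i=(1+\sigma_{i+1}^2)/2$. Backward induction from $\sigma_k=0=\kappa_1$ finishes the proof.
\end{proof}

\paragraph{The crowd prior.} For $k\ge2$, take hazard rates $h^i=1-\kappa_{k-i+1}$ and values $x^i=\sum_{j<i}h^j$. For $i<k$,
\[
w(x^i)=x^i-(x^{i+1}-x^i)\frac{1-h^i}{h^i}=x^i+h^i-1,
\]
and the last expression is also correct for $i=k$. It is increasing in $i$, so $V=w(X)=G-1$ and $\E[V\ind{X\ge x^i}]=x^is^i$ for every $i$. Consequently $\E[X]=\sum_ih^is^ix^i=\E[GV]=\Var(G)$. In summary,
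\[
\E[X]=\Var(V)=\kappa_k^2,\qquad\E[V]=0,\qquad X\le k,\qquad|V|\le k .
\]
Fix $\epsilon\in(0,1)$ and put $b\triangleq(1+\epsilon)\kappa_k\sqrt{S\ln S}$. Let $Z$ be the total MVV of at most $S$ independent buyers with this prior. By Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
\Prob[Z\ge b]\le\exp\Big(-\frac{b^2}{2(S\kappa_k^2+kb/3)}\Big)\le S^{-1/2-\epsilon}
\end{equation}
once $S$ is large in terms of $k$ and $\epsilon$, because $(1+\epsilon)^2/2>1/2+\epsilon$.

\paragraph{The special buyer.} His value $X_*$ has tail probabilities $s^i=S^{1-i}$ at the points $x^i=b(S^{i-1}-1)$, for $1\le i\le K$. Since $x^is^i=b(1-s^i)$, his MVV is $-b$ at every value except the top one. For $i\ge2$ we have $(1-1/S)s^i\le p^i\le s^i$ and $(1-1/S)b\le x^is^i\le b$. Hence
\begin{equation}\label{eq:special}
p^Kx^K\le b,\qquad(1-1/S)^2(K-1)b\le\E[X_*]\le(K-1)b .
\end{equation}

\paragraph{The public project.} Choose $k_0\ge2$ with $\kappa_{k_0}\ge1-\epsilon$, and let $k=\min(K,k_0)$. Then $\kappa_k\ge(1-\epsilon)\kappa_K$. Only finitely many values of $k$ occur, so the $o(1)$ terms below are uniform in $K$.

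First suppose that $K\le\sqrt S$. Take $S-1$ crowd buyers and the special buyer. By Proposition~\ref{prop:myerson}, an optimal auction builds the project only if $X_*$ takes its top value or $Z\ge b$. The first event has probability at most $1/S$, and the second is independent of $X_*$. The crowd's total value is at most $kS$. Thus \eqref{eq:bernstein} and \eqref{eq:special} give
\[
W\le(b+k)+S^{-1/2-\epsilon}(kS+Kb)=(1+o(1))\,b .
\]
Since $\MSW=(S-1)\kappa_k^2+\E[X_*]$,
\[
\frac{\MSW}{W}\ge(1-o(1))\Big(K-1+\frac{\kappa_k}{1+\epsilon}\sqrt{\frac S{\ln S}}\Big)\ge(1-o(1))\,\frac{1-\epsilon}{1+\epsilon}\,\Gamma(K,S).
\]

Now suppose that $K>\sqrt S$, so that $\Gamma(K,S)=(1+o(1))K$. Take the special buyer alone. He wins only at his top value, so \eqref{eq:special} gives $\MSW/W\ge(1-1/S)^2(K-1)=(1-o(1))\Gamma(K,S)$. As $\epsilon$ was arbitrary, the proposition follows.

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
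Define $D\triangleq12R$ and $Y_n\triangleq\min(X_n,D)$. Let $B\in\setA$ maximize $\E[Y(B)]$, and call the maximum $\nu$. Lemmas \ref{lem:large} and \ref{lem:select} bound the MSW in terms of $\nu$ and $R$. Lemma \ref{lem:tilt} bounds $\nu$ in terms of $W$.

\begin{lemma}\label{lem:large}
We have $R>0$. If $y_n$ is a possible value of $X_n$ for each $n$, then
\begin{equation}\label{eq:large}
\sum_{n\in\setN}(y_n-D)^+\,\Prob[X_n\ge y_n]\le R .
\end{equation}
Consequently, $\sum_n\E[(X_n-D)^+]\le(K-1)R$.
\end{lemma}
\begin{proof}
Let $s_n=\Prob[X_n\ge y_n]$ and $c_n=\E[V_n\ind{X_n\ge y_n}]\ge y_ns_n$. For each $n$, fix a feasible set $A_n$ containing $n$. Given $J\subseteq\setN$ and $n\in J$, let $E_n$ be the event that $n$ is the only member of $J$ with $X_n\ge y_n$. Choosing $A_n$ on $E_n$, and $\emptyset$ when no $E_n$ occurs, shows that $R\ge\sum_{n\in J}\E[V(A_n)\mathbf 1_{E_n}]$.

By independence and \eqref{eq:tail},
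\[
\E[V_n\mathbf 1_{E_n}]=c_n\prod_{l\in J\setminus\{n\}}(1-s_l),\qquad
\E[V_l\mathbf 1_{E_n}]\ge\begin{cases}-c_ls_n&\text{if }l\in J\setminus\{n\},\\0&\text{if }l\notin J.\end{cases}
\]
The middle case uses $\E[V_l\ind{X_l<y_l}]=x_l^1-c_l\ge-c_l$. Taking $J=\{n\}$ gives $R\ge c_n$. As $y_n$ is arbitrary, it follows that $R\ge x_n^is_n^i$ for all $n$ and $i$. In particular, $R\ge x_n^1$ and $R>0$. For general $J$, the product is at least $1-s(J)$, so
\begin{equation}\label{eq:J}
R\ge c(J)\big(1-2s(J)\big).
\end{equation}

Let $J^*=\{n:y_n>D\}$. Every $J\subseteq J^*$ has $s(J)\le c(J)/D$. We claim that $c(J)\le2R$ for all such $J$. If this holds for one set, then adding one buyer gives a set with $c\le3R$ and hence $s\le1/4$, and \eqref{eq:J} gives $c\le2R$ again. The claim follows by induction. Thus $D\ge2c(J^*)$, and the left side of \eqref{eq:large} is at most
\[
c(J^*)-Ds(J^*)\le c(J^*)\big(1-2s(J^*)\big)\le R .
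\]

For the last assertion, sum \eqref{eq:large} over the choices $y_n=x_n^{\min(i,K_n)}$ for $2\le i\le K$. The lowest values contribute nothing, because $x_n^1\le D$.
\end{proof}

\begin{lemma}\label{lem:select}
$\E[\max_{A\in\setA}Y(A)]\le\nu+(1+\ln(12S))R$.
\end{lemma}
\begin{proof}
Fix $z>0$. Let $I_n=\ind{X_n>z}$ and $s_n=\E[I_n]$. If $0<s_n<1$, put $a_n=\E[V_n\mid I_n=1]$ and $\lambda_n=(1-s_n)z/a_n$. By \eqref{eq:tail}, $a_n>z$, so $\lambda_n\in[0,1]$. Also,
\[
\E[V_n\mid I_n]=x_n^1+\frac{a_n-x_n^1}{1-s_n}(I_n-s_n).
\]
If $s_n\in\{0,1\}$, put $\lambda_n=0$.

Independently for each $n$, let $V_n'$ equal $V_n$ with probability $\lambda_n$, and an independent copy of $V_n$ otherwise. The vectors $(V_n')$ and $(V_n)$ have the same law. If $0<s_n<1$, then
\[
\E[V_n'\mid I_1,\ldots,I_N]=z(I_n-s_n)+x_n^1\Big(1-\frac z{a_n}(I_n-s_n)\Big)\ge z(I_n-s_n).
\]
The inequality between the outer terms also holds when $s_n\in\{0,1\}$, where it reads $x_n^1\ge0$. Apply Jensen's inequality to $R=\E[\max_AV'(A)]$. Together with $|A|\le S$, this gives
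\[
\E\Big[\max_{A\in\setA}\sum_{n\in A}(I_n-s_n)\Big]\le\min\Big(S,\frac Rz\Big).
\]
Since $Y_n-\E[Y_n]$ is the integral of $I_n-s_n$ over $z\in(0,D)$,
\[
\E\Big[\max_{A\in\setA}Y(A)\Big]\le\nu+\int_0^{12R}\min\Big(S,\frac Rz\Big)dz=\nu+(1+\ln(12S))R .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tilt}
Fix $\epsilon\in(0,1)$ and let $\tau\triangleq(1-\epsilon)\kappa_K^{-1}\sqrt{(\ln S)/S}$. If $K\ge2$ and $S$ is large in terms of $\epsilon$ alone, then every optimal auction has $W\ge(1-\epsilon)\tau\nu$.
\end{lemma}
\begin{proof}
Since $\kappa_K\ge1/2$, we have $\tau\le2\sqrt{(\ln S)/S}$, and we may take $S$ so large that $\tau\le\epsilon^2$. We may also assume that $W<\tau\nu$, as otherwise there is nothing to prove. Then $R<\tau\nu$ as well.

\emph{Step 1: the tilt.} For $n\in B$, let $j$ be the largest index with $s_n^j\ge1/S$. Let $G_n$ be the variable that Lemma \ref{lem:hazard} associates with $\min(X_n,x_n^j)$. It is a nondecreasing function of $X_n$, and
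\[
\E[G_n]=1,\qquad0\le G_n\le g\triangleq1+\ln S,\qquad\Var(G_n)\le\kappa_K^2 .
\]
Applying \eqref{eq:tail} to each term of $G_n$, and then using $\Prob[X_n>x_n^j]<1/S$, we get
\[
\E[G_nV_n]\ge\E[\min(X_n,x_n^j)]\ge\E[Y_n]-D/S .
\]
For $0\le t\le\tau$, define
\[
L_t\triangleq\prod_{n\in B}\big(1+t(G_n-1)\big),\qquad F(t)\triangleq\E\Big[L_t\max_{A\in\setA}V(A)\Big].
\]
The factors of $L_t$ are independent and positive, with mean one. For $n\in B$, we thus have $\E[L_tV_n]=(1-t)x_n^1+t\,\E[G_nV_n]$. Therefore
\begin{equation}\label{eq:ends}
F(0)=R,\qquad F(\tau)\ge\E[L_\tau V(B)]\ge\tau(\nu-D)\ge\tau\nu(1-12\tau).
\end{equation}

\emph{Step 2: the derivative of $F$.} For $n\in B$, let
\[
C_n=\max_{A\in\setA:\,n\notin A}V(A),\qquad T_n=C_n-\max_{A\in\setA:\,n\in A}V(A\setminus\{n\}).
\]
Both are finite and depend only on $\mathbf X_{-n}$. We have $\max_AV(A)=C_n+(V_n-T_n)^+$, and every maximizer contains $n$ when $V_n>T_n$. Define
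\[
U_n\triangleq\E\big[V_n\ind{V_n>\max(T_n,0)}\,\big|\,\mathbf X_{-n}\big].
\]
We claim that
\begin{equation}\label{eq:cov}
\E\big[(G_n-1)(V_n-T_n)^+\,\big|\,\mathbf X_{-n}\big]\le gU_n .
\end{equation}
Fix $\mathbf X_{-n}$. If $T_n\ge0$, the integrand is at most $gV_n\ind{V_n>T_n}$. If $T_n<0$, write $(V_n-T_n)^+=V_n-T_n-\min(V_n-T_n,0)$. Both $G_n$ and $\min(V_n-T_n,0)$ are nondecreasing functions of $X_n$, so their covariance is nonnegative. The left side of \eqref{eq:cov} is then at most
\[
\Cov(G_n,V_n)=\E[G_nV_n]-x_n^1\le g\,\E[V_n^+]=gU_n .
\]
This proves the claim. Let $L_t^{-n}$ be $L_t$ with the factor of buyer $n$ removed. The term $C_n$ drops out of the derivative because $\E[G_n-1]=0$, so
\begin{equation}\label{eq:deriv}
F'(t)=\sum_{n\in B}\E\big[L_t^{-n}(G_n-1)(V_n-T_n)^+\big]\le g\sum_{n\in B}\E[L_t^{-n}U_n].
\end{equation}

\emph{Step 3: two bounds on the $U_n$'s.} Buyer $n$ wins whenever $V_n>T_n$. By \eqref{eq:corner},
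\begin{equation}\label{eq:UW}
\sum_{n\in B}\E[U_n]\le\sum_{n\in B}\E\big[X_n\ind{V_n>T_n}\big]\le W .
\end{equation}
Next, $0\le U_n\le\E[V_n^+]$ always. By \eqref{eq:corner}, $\E[V_n^+]$ is either zero or equal to $y_n\Prob[X_n\ge y_n]$ for a possible value $y_n$. The latter is at most $\E[Y_n]+(y_n-D)^+\Prob[X_n\ge y_n]$. Hence \eqref{eq:large} gives
\begin{equation}\label{eq:Umax}
\sum_{n\in B}\E[V_n^+]\le\nu+R\le2\nu .
\end{equation}

\emph{Step 4: removing the tilt.} On $u\ge-\epsilon^2$, the second derivative of $(1+u)^{1+\epsilon}$ is at most $\epsilon(1+\epsilon)/(1-\epsilon^2)=\epsilon/(1-\epsilon)$. On this range, therefore,
\[
(1+u)^{1+\epsilon}\le1+(1+\epsilon)u+\frac{\epsilon u^2}{2(1-\epsilon)} .
\]
Apply this to each factor of $L_t^{-n}$, with $u=t(G_l-1)\ge-\tau$. We obtain
\[
\E\big[(L_t^{-n})^{1+\epsilon}\big]\le\exp\Big(\frac{\epsilon S\tau^2\kappa_K^2}{2(1-\epsilon)}\Big)=S^{\epsilon(1-\epsilon)/2}.
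\]
H\"older's inequality, \eqref{eq:UW}, \eqref{eq:Umax}, and $W<\tau\nu$ now give
\begin{align*}
\sum_{n\in B}\E[L_t^{-n}U_n]
&\le\Big(\sum_{n\in B}\E\big[(L_t^{-n})^{1+\epsilon}U_n\big]\Big)^{\frac1{1+\epsilon}}\Big(\sum_{n\in B}\E[U_n]\Big)^{\frac\epsilon{1+\epsilon}}\\
&\le\big(2\nu S^{\epsilon(1-\epsilon)/2}\big)^{\frac1{1+\epsilon}}(\tau\nu)^{\frac\epsilon{1+\epsilon}}
\le2\nu\big(\tau S^{(1-\epsilon)/2}\big)^{\frac\epsilon{1+\epsilon}} .
\end{align*}
By \eqref{eq:deriv}, $F'(t)\le\beta_S\nu$ on $[0,\tau]$, where
\[
\beta_S\triangleq2(1+\ln S)\big(2S^{-\epsilon/2}\sqrt{\ln S}\big)^{\frac\epsilon{1+\epsilon}} .
\]
This quantity depends only on $S$ and $\epsilon$, and tends to zero as $S\to\infty$. Finally, \eqref{eq:ends} gives
\[
W\ge R=F(0)\ge F(\tau)-\tau\beta_S\nu\ge\tau\nu(1-12\tau-\beta_S),
\]
which is at least $(1-\epsilon)\tau\nu$ for large $S$.
\end{proof}

Since $X_n=Y_n+(X_n-D)^+$, Lemmas \ref{lem:large} and \ref{lem:select} give $\MSW\le\nu+(K+\ln(12S))R$. By Lemma~\ref{lem:tilt} and $R\le W$,
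\[
\frac{\MSW}{W}\le K+\ln(12S)+\frac{\kappa_K}{(1-\epsilon)^2}\sqrt{\frac S{\ln S}} .
\]
As $\kappa_K\ge1/2$, the term $\ln(12S)$ is negligible next to the last term, uniformly in $K$. Since $\epsilon$ is arbitrary, this proves Proposition \ref{prop:upper}.

\section{Proof of Proposition \ref{prop:iid}}\label{app:iid}
Consider $S$ i.i.d.\ buyers with top value $H$ and feasible sets $\setA_m$. Let $E$ be the event that $V(\setN)<mH$ and at least $m$ buyers have value $H$. The MVV of the top value is $H$. On $E$, some set of $m$ buyers therefore has a larger total MVV than $\setN$, and an optimal auction serves at most $m$ buyers. Thus
\begin{equation}\label{eq:iid}
W\le mH+SH\,\Prob[E^c],\qquad\MSW=S\,\E[X].
\end{equation}

(i) Use the crowd prior with $k=K$ and the number $b$ from Appendix \ref{app:lower}. Let $m=\lceil b/H\rceil=o(S)$. The probability that fewer than $m$ buyers have value $H$ is exponentially small in $S$. With \eqref{eq:bernstein}, this gives $\Prob[E^c]=O(S^{-1/2-\epsilon})$. By \eqref{eq:iid}, $W\le(1+o(1))b$, so
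\[
\frac{\MSW}W\ge\frac{1-o(1)}{1+\epsilon}\,\kappa_K\sqrt{\frac S{\ln S}} .
\]
Let $\epsilon$ tend to zero slowly enough with $S$. Proposition \ref{prop:upper} supplies the reverse inequality.

(ii) By \eqref{eq:tail}, $\MSW\le r\max_A\E[V(A)]\le rR\le rW$. For tightness, let each value be $r$ with probability $p\in(1/r,1)$, and $1$ otherwise. Choose $\theta\in(1,pr)$ and let $m=\lceil\theta S/r\rceil$. In probability, $V(\setN)/S$ tends to $1<\theta$, and the fraction of buyers with value $r$ tends to $p>\theta/r$. Hence $\Prob[E]\to1$. By \eqref{eq:iid}, $W\le(\theta+o(1))S$, while $\MSW\ge prS$. Now let $p\to1$ and $\theta\to1$.

\section{Proof of Proposition \ref{prop:tradeoff}}\label{app:tradeoff}
Take the public project of Appendix \ref{app:lower} with $K=k=2$ and $b=\sqrt{S\ln S}$. The crowd's total value has mean $\mu=(S-1)/4$. Its total value and its total MVV $Z$ both have standard deviation at most $\sqrt S$. Building exactly when $X_*>0$ earns $b(1-1/S)$, so $R\ge b(1-1/S)$. Also, $\MSW\ge\mu$.

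For any auction, let $\theta$ be the probability that the project is built and $X_*=0$. The project is then built with probability at most $\theta+1/S$. Proposition \ref{prop:myerson} and \eqref{eq:special} give
\[
R'\le\E|Z|+b-\theta b\le\sqrt S+(1-\theta)b,\qquad W'\le(\theta+1/S)\mu+\sqrt S+b .
\]
Therefore $R'/R\le1-\theta+O(1/\sqrt{\ln S})$ and $W'/\MSW\le\theta+O(\sqrt{(\ln S)/S})$. Adding the two bounds proves the proposition.

\end{document}
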